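# A Banach Space with a Coercive Lipschitz Operator into Its Dual Is Superreflexive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a real Banach space $V$ is superreflexive if it carries a coercive operator $A:V\to V^*$ that is Lipschitz continuous on bounded sets. Neither monotonicity nor a potential is required, and a modulus of continuity $o(t\sqrt{\log(1/t)})$ suffices. The result fails for the modulus $t\log(1/t)$, even for operators that are uniformly monotone on bounded sets. If a Lipschitz operator is given only on a closed bounded convex set, then strong monotonicity of power $p<4$ makes this set weakly compact. For $p=4$ the set need not be weakly compact, and the variational inequality may have no solution.

## 1. Introduction

The estimates of Céa [4] and Falk [8] bound the error of a Galerkin method by quantities from approximation theory. Gwinner [10] carried them over to nonlinear operators with a general modulus of monotonicity, and Ovcharova [17] treated variational inequalities of the second kind. Her abstract theorem is stated in an arbitrary normed space $V$. The operator $A:V\to V^*$ is Lipschitz continuous on bounded sets and strongly monotone with respect to a function $\varphi$, which may be arbitrarily flat at zero. The theorem presupposes a solution, whereas the classical existence theory needs reflexivity (see [6], and [9] for what can go wrong without it). So one may ask whether this setting reaches any nonreflexive Banach space, and whether the solution always exists.

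For linear operators the answer is immediate, since $\langle Av,v\rangle^{1/2}$ is an equivalent Hilbert norm. For potential operators it comes from renorming theory. A Banach space is superreflexive if it carries a continuous uniformly convex function [1], or a bump function with uniformly continuous derivative [5, Chapter V]; see also Enflo [7]. These arguments work with the values of the potential and do not apply to a general operator.

In this paper we show that the Lipschitz condition settles the question without a potential. A coercive operator which is Lipschitz continuous on bounded sets can only exist on a superreflexive Banach space. Hence in every Banach space the assumptions of [17] imply unique solvability. Since monotonicity is not used, the geometric conclusion also covers coercive pseudomonotone operators with the same Lipschitz property.

More precisely, on a space that is not superreflexive every coercive operator has, on some ball, a modulus of continuity of order at least $t\sqrt{\log(1/t)}$. This is optimal up to a factor $\sqrt{\log(1/t)}$. Superposing dry friction elements, we construct on a nonreflexive space a coercive operator with modulus $O(t\log(1/t))$ on bounded sets. It is uniformly monotone on bounded sets, and one of its variational inequalities has no solution. Thus, in contrast to the potential case, Hölder continuity with every exponent below one is not enough.

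We also determine what remains true if the two assumptions hold only on a closed bounded convex constraint set. Then $\varphi$ matters, and for $\varphi(t)=ct^p$ solvability is guaranteed exactly when $p<4$. The exponent comes from the error of Kepler's trapezoidal rule.

The proofs use James' criteria [11, 12] and Ramsey's theorem in the manner of Brunel and Sucheston [3]. The logarithm is that of the triangular projection [15], and the Gaussian step follows ideas of Kwapień [14]. The space in our examples is a continuous-parameter version of one studied by Pisier and Xu [20]. A recent result in the same spirit, which we do not use, is that nontrivial Markov type forces superreflexivity [16].

## 2. The abstract result

Let $(V,\|\cdot\|)$ be a real Banach space with closed unit ball $B$ and dual norm $\|\cdot\|_*$. Let $K\subseteq V$ be closed and convex, let $f\in V^*$, and let $j:V\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite at some point of $K$. We consider the problem: find $u\in K$ such that

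$$\langle Au,v-u\rangle+j(v)-j(u)\ge\langle f,v-u\rangle\quad\forall v\in K.\tag{1}$$

The assumptions of [17] on $A:V\to V^*$ are the following.

**(i1)** $A$ is Lipschitz continuous on bounded sets.

**(i2)** For all $v,w\in V$,
$$\langle Av-Aw,v-w\rangle\ge\varphi(\|v-w\|),\tag{2}$$
where $\varphi(t)=t\chi(t)$ and $\chi$ is continuous, strictly increasing and unbounded, with $\chi(0)=0$.

The convexity of $\varphi$, also required in [17], is not needed here. We call $A$ *coercive* if $\langle Av,v\rangle/\|v\|\to\infty$ as $\|v\|\to\infty$. The space $V$ is *superreflexive* if every Banach space finitely representable in it is reflexive. For $A:B\to V^*$ we put

$$\omega(t)=\sup\{\|Av-Aw\|_*:\ v,w\in B,\ \|v-w\|\le t\}.$$

**Theorem 2.1.** *Let $A:B\to V^*$ satisfy $\kappa:=\inf_{\|v\|=1}\langle Av,v\rangle>0$. If $V$ is not superreflexive, then*

$$\liminf_{t\to0}\frac{\omega(t)}{t\sqrt{\log(1/t)}}\ge\frac{\kappa}{101}.$$

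Call a finite or infinite list $x_1,x_2,\dots$ *$\theta$-separated* if for every $k$ the convex hulls of $\{x_i:i\le k\}$ and $\{x_i:i>k\}$ are at distance at least $\theta$. Sublists inherit this property. We use two theorems of James.

- If $V$ is not superreflexive, then $B$ contains $\frac12$-separated lists of every finite length ([12]; see also [19, Chapter 11]).
- A closed bounded convex set that is not weakly compact contains an infinite $\theta$-separated list for some $\theta>0$ [11].

Fix signs $\sigma_1,\dots,\sigma_d$. For a list in $B$ and a set of indices $S=\{s_1<\dots<s_d\}$ write

$$z(S)=\frac1d\sum_{i=1}^d\sigma_ix_{s_i},\qquad r(S,k)=\#\{s\in S:s\le k\}.$$

**Lemma 2.2.** *Let $M,\beta,\eta>0$ and $m\ge d+2$. Consider a list in $B$ and a map $A$ such that $\|Az(S)\|_*\le M$ for all $S$, and $\|Az(S)-Az(S')\|_*\le\beta$ whenever $\|z(S)-z(S')\|\le2/d$. If the list is long enough, depending only on $d,m,M,\eta$, then it has a sublist of length $m$ with the following property. After renumbering, there are $a_0,\dots,a_d\in[-M,M]$ such that*

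$$|\langle Az(S),x_k\rangle-a_{r(S,k)}|\le\eta\quad\text{for all }S\text{ and all }k\notin S.\tag{3}$$

*Moreover, $|a_r-a_{r-1}|\le\beta+2\eta$. If $S$ consists of even numbers, then (3) holds for all $k$ with $\beta+\eta$ in place of $\eta$.*

**Proof.** Divide $[-M,M]$ into finitely many intervals of length at most $\eta$. A set of $d+1$ indices splits in $d+1$ ways as $S\cup\{k\}$. Colour it by the $d+1$ intervals containing the corresponding numbers $\langle Az(S),x_k\rangle$. Ramsey's theorem gives (3).

Moving one element of $S$ without changing the order of its elements changes $z(S)$ by at most $2/d$. Moving the $r$-th element across $k$ gives the bound for $a_r-a_{r-1}$. If $S$ consists of even numbers and $k\in S$, replace $k$ by $k-1$ in $S$ and apply (3). □

**Proof of Theorem 2.1.** We may assume that $\kappa=1$, and that $A$ is uniformly continuous, since otherwise $\omega$ stays away from zero. Then $M:=\sup_B\|Av\|_*$ is finite and at least $1$. Fix a small $t$ and put

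$$L=M+2\omega(t)/t,\qquad n=\lfloor t^{-1/2}\rfloor,\qquad N=n^2\le1/t.$$

If $L^2>\log(1/t)$, there is nothing to prove for this $t$. So we may assume $L^2\le\log(1/t)$, and then $n\ge160L$ for small $t$.

Subdividing segments gives $\|Av-Aw\|_*\le\omega(t)(1+\|v-w\|/t)$ on $B$. Define $\hat Av=\|v\|A(v/\|v\|)$ and $\hat A0=0$. Since $\|v/\|v\|-w/\|w\|\|\le2\|v-w\|/\|w\|$, we obtain

$$\langle\hat Av,v\rangle\ge\|v\|^2,\qquad\|\hat Av-\hat Aw\|_*\le L(\|v-w\|+t\|w\|)\quad\forall v,w\in V.\tag{4}$$

*Step 1. Random sums.* Let $y_1,\dots,y_n\in B$, let $g_i$ be independent standard Gaussian variables, and put $X=\sum g_iy_i$. Then $\mathbb E\|X\|^2\le n^2$. Since $X-g_iy_i$ is independent of $g_i$, (4) gives

$$\mathbb E\|X\|^2\le\sum_i\mathbb E\langle\hat AX-\hat A(X-g_iy_i),g_iy_i\rangle\le L\sum_i\mathbb E\big(|g_i|+t\|X\|\big)|g_i|\le Ln+Ltn^2\le2Ln.$$

Let $\xi_i$ be independent uniform signs, and let $U$ be an $n\times n$ matrix of Euclidean operator norm at most one. Then

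$$\mathbb E\Big\|\sum_l(U\xi)_ly_l\Big\|^2\le\frac\pi2\,\mathbb E\Big\|\sum_l(Ug)_ly_l\Big\|^2\le\frac\pi2\,\mathbb E\|X\|^2\le\pi Ln.\tag{5}$$

Both comparisons follow from Jensen's inequality. For the first, condition on the signs of the $g_i$. For the second, note that $Ug+(I-UU^T)^{1/2}g'$ has the law of $g$ if $g'$ is an independent copy of $g$.

*Step 2. The numbers $a_r$ are not constant.* Take $d=2N$, with $\sigma_i=1$ for $i\le N$ and $\sigma_i=-1$ for $i>N$. Apply Lemma 2.2 to $\hat A$ and a long $\frac12$-separated list, with $m=4N$, $\eta=1/N$ and $\beta=2L/N$. In particular,

$$|a_r-a_{r-1}|\le4L/N.\tag{6}$$

For $S=\{2,4,\dots,4N\}$ separation gives $\|z(S)\|\ge\frac14$. Hence

$$\frac1{16}\le\langle\hat Az(S),z(S)\rangle\le\frac1{2N}\sum_{i=1}^N(a_i-a_{N+i})+\frac{3L}N.$$

So $a_i-a_{N+i}\ge\frac1{10}$ for some $i$. Comparing both terms with $a_N$, we find $r_1<r_2$, both in $[0,N]$ or both in $[N,2N]$, such that

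$$|a_{r_2}-a_{r_1}|\ge\tfrac1{20}.\tag{7}$$

By (6), $r_2-r_1\ge n$. The signs $\sigma_i$ with $r_1<i\le r_2$ have a common value $\sigma$.

*Step 3. A random perturbation.* Fix an integer $s$ with $r_1\le s\le r_2-n$. For $1\le i\le n$ put

$$k_i=s+2i-1,\qquad b_i=s+2i,\qquad k_i'=s+2n+i.$$

For $\xi\in\{-1,1\}^n$ let $S(\xi)$ consist of

- the indices $1,\dots,s$ and $s+3n+1,\dots,2N+2n$;
- for each $i$, the index $k_i$ if $\xi_i=1$, and the index $k_i'$ if $\xi_i=-1$.

This set has $2N$ elements, and the $n$ variable ones all carry the sign $\sigma$. Therefore

$$z(S(\xi))=\bar z+\frac\sigma{2N}\sum_i\xi_i\,\frac{x_{k_i}-x_{k_i'}}2,$$

where $\bar z\in B$ does not depend on $\xi$.

Let $U_{li}=1/(\pi(l-i))$ for $l\ne i$, and $U_{ll}=0$. This is a section of a Toeplitz matrix whose symbol is bounded by one, so $\|U\|\le1$ (Hilbert's inequality). Put

$$Y=\sum_l(U\xi)_lx_{b_l},\qquad I_s=\mathbb E\langle\hat Az(S(\xi)),Y\rangle.$$

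Since $\mathbb EY=0$, we may subtract $\hat A\bar z$ in $I_s$. Then (4), (5) and the Cauchy–Schwarz inequality give

$$|I_s|\le L\Big(\frac{\sqrt{\pi Ln}}{2N}+t\Big)\sqrt{\pi Ln}\le\frac{4L^2n}N.\tag{8}$$

*Step 4. The lower bound.* Let $W_l=\#\{i\le l:\xi_i=1\}$, with $W_0=0$. By (3), $\langle\hat Az(S(\xi)),x_{b_l}\rangle$ differs from $a_{s+W_l}$ by at most $1/N$. Moreover, $\mathbb E\,\xi_ia_{s+W_l}=0$ for $i>l$, while

$$\mathbb E\,\xi_ia_{s+W_l}=\tfrac12\,\mathbb E\big(a_{s+W_{l-1}+1}-a_{s+W_{l-1}}\big)\quad\text{for }i\le l.$$

Put $h_l=\sum_{i<l}1/i$, so that $h_l\ge\log l$. As $\mathbb E\sum_l|(U\xi)_l|\le n$, we get

$$\Big|I_s-\frac1{2\pi}\sum_{l=1}^nh_l\,\mathbb E\big(a_{s+W_{l-1}+1}-a_{s+W_{l-1}}\big)\Big|\le\frac nN.$$

Now sum over the at most $N$ values of $s$. The differences telescope to $a_{r_2-n+1+W_{l-1}}-a_{r_1+W_{l-1}}$. By (6), this number is within $4L/n\le\frac1{40}$ of $a_{r_2}-a_{r_1}$. By (7), it therefore has a fixed sign and modulus at least $\frac1{40}$. Together with (8) this yields

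$$\frac{n(\log n-1)}{80\pi}\le\frac1{80\pi}\sum_lh_l\le4L^2n+n\le5L^2n.$$

Hence $L^2\ge(1-o(1))\log(1/t)/(800\pi)$. Since $\omega(t)/t=(L-M)/2$ and $2\sqrt{800\pi}<101$, the theorem follows. □

**Corollary 2.3.** *If a Banach space $V$ carries a coercive operator $A:V\to V^*$ satisfying (i1), then $V$ is superreflexive. Under (i1) and (i2), the space $V$ is superreflexive and (1) has exactly one solution.*

**Proof.** Apply Theorem 2.1 to $v\mapsto A(Rv)$ with large $R$. Condition (i2) implies coercivity. In a reflexive space, (1) is solvable whenever $A$ is continuous and monotone and $(\langle Av,v-v_0\rangle+j(v))/\|v\|\to\infty$ as $\|v\|\to\infty$ in $K$, for some $v_0\in K$ with $j(v_0)<\infty$ [6, Chapter II, §3]. This follows from (i2), because $j$ has a continuous affine minorant. Uniqueness follows from (2). □

Notice that for Lipschitz $A$, Step 1 shows that $V$ has type 2. This alone would not suffice, since there are nonreflexive spaces of type 2 [13].

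## 3. Operators given on the constraint set only

Problem (1) involves only the values of $A$ on $K$. If nothing is assumed outside $K$, a condition on $\varphi$ is needed.

**Theorem 3.1.** *Let $K$ be a closed bounded convex subset of a Banach space $V$. Let $A:K\to V^*$ be Lipschitz continuous and satisfy (2) on $K$, where $\varphi$ is nondecreasing and positive on $(0,\infty)$. If*

$$\limsup_{t\to0}\varphi(t)/t^4=\infty,$$

*then $K$ is weakly compact and (1) has exactly one solution.*

**Proof.** After scaling, $K\subseteq B$. Let $L$ be the Lipschitz constant. Suppose that $K$ is not weakly compact, and take an infinite $\theta$-separated list in $K$.

For $N=2!,3!,\dots$ apply Lemma 2.2 with $d=N$, all signs positive, $m=8N$, $\eta=1/N$ and $\beta=2L/N$. Interpolate the values $a_r$ linearly at the points $r/N$. The resulting functions on $[0,1]$ are uniformly bounded and $(2L+2)$-Lipschitz. Along a subsequence they converge uniformly to a Lipschitz function $a$. Uniformly over all $N$-element sets $S,T$ of even indices we then have

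$$\langle Az(S),z(T)\rangle=\frac1N\sum_{k\in T}a\big(r(S,k)/N\big)+o(1).\tag{9}$$

Consider twice the error of the trapezoidal rule,

$$e(\alpha,\gamma)=2\int_\alpha^\gamma a(s)\,ds-(\gamma-\alpha)\big(a(\alpha)+a(\gamma)\big).$$

Let $0\le\alpha<\gamma\le1$ be rational. Let $S$ and $T$ coincide except for their elements of rank in $(\alpha N,\gamma N]$, and among these let all elements of $S$ precede all elements of $T$. By (9), $\langle Az(S)-Az(T),z(S)-z(T)\rangle$ tends to

$$\int_\alpha^\gamma\big(a(s)-a(\alpha)\big)\,ds-\int_\alpha^\gamma\big(a(\gamma)-a(s)\big)\,ds=e(\alpha,\gamma).$$

Thus $e\ge0$ on all intervals, and separation gives $e(0,1)\ge\varphi(\theta)>0$. In particular, $a$ is not constant. It is also concave, because a maximal interval on which $a$ lies strictly below one of its chords would have $e<0$. Concavity gives $e(\alpha,\gamma)\le(\gamma-\alpha)^2(a'(\alpha+)-a'(\gamma-))$, and hence

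$$\sum_{i=1}^qe\Big(\frac{i-1}q,\frac iq\Big)\le\frac C{q^2}\quad\forall q\in\mathbb N.\tag{10}$$

Fix $q$. Build four sets $S,T,S',T'$, each from $q$ blocks of $N/q$ even indices. The blocks are placed in $q$ successive rounds. In round $i$ their order is

- $S_i,S_i',T_i,T_i'$ if $a(i/q)\ge a((i-1)/q)$;
- $S_i,T_i',T_i,S_i'$ otherwise.

Put $v=z(S)-z(T)$ and $v'=z(S')-z(T')$. For both pairs of sets, the left side of (2) tends to the sum in (10). So for large $N$,

$$\varphi(\|v\|)\le2C/q^2,\qquad\varphi(\|v'\|)\le2C/q^2.$$

On the other hand, (9) gives

$$L\|v\|\,\|v'\|\ge\langle Az(S)-Az(T),v'\rangle=\frac1q\sum_{i=1}^q\Big|a\Big(\frac iq\Big)-a\Big(\frac{i-1}q\Big)\Big|+o(1).$$

As $a$ is not constant, the last sum stays away from zero for large $q$. Hence one of $\|v\|$, $\|v'\|$ is at least $cq^{-1/2}$, with $c>0$ independent of $q$. Consequently $\varphi(cq^{-1/2})\le2Cq^{-2}$ for all large $q$. This means $\varphi(t)=O(t^4)$, a contradiction. So $K$ is weakly compact.

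Existence now follows by Minty's argument. For $v\in K$ with $j(v)<\infty$, the sets

$$\{u\in K:\ \langle Av-f,v-u\rangle+j(v)\ge j(u)\}$$

are weakly compact. Any finitely many of them contain the solution of (1) on the convex hull of the corresponding points $v$. So they all have a common point $u$. Replacing $v$ by $u+s(v-u)$ and letting $s\downarrow0$ shows that $u$ solves (1). Uniqueness follows from (2). □

## 4. Application to an operator of friction type

We now show that the exponent 4 in Theorem 3.1 is exact, and that Theorem 2.1 is exact up to a factor $\sqrt{\log(1/t)}$. In what follows $c$ and $C$ are absolute positive constants.

**Theorem 4.1.** *There are a nonreflexive Banach space $V$ and a closed bounded convex set $K\subset V$, not weakly compact, with the following properties.*

*(a) There is a positively homogeneous operator $A:V\to V^*$ such that, for $v\ne w$ and $R=\|v\|+\|w\|$,*

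$$\|Av-Aw\|_*\le C\|v-w\|\log\frac{eR}{\|v-w\|},\tag{11}$$

$$\langle Av-Aw,v-w\rangle\ge c\,\frac{\|v-w\|^8}{R^6}.\tag{12}$$

*In particular, $\langle Av,v\rangle\ge c\|v\|^2$.*

*(b) There is a Lipschitz operator $A_0:K\to V^*$ with $\langle A_0v-A_0w,v-w\rangle\ge c\|v-w\|^4$ on $K$.*

*(c) For both operators, problem (1) on $K$ with $f=0$ and $j=0$ has no solution.*

Observe that (12) is condition (2) on every ball, with $\varphi$ depending on the radius. We do not claim (i2) globally.

**The space.** For $F\in C[0,1]$ and $\delta\ge0$, the truncated variation (see [18]) is

$$T_\delta(F)=\sup\sum_i\big(|F(t_i')-F(t_i)|-\delta\big)_+,$$

where the supremum runs over finite families of nonoverlapping intervals $[t_i,t_i']$. It is sublinear in the pair $(\delta,F)$. It equals $\operatorname{Var}F$ for $\delta=0$ and vanishes for $\delta\ge\operatorname{osc}F$. Put

$$\|F\|^2=\int_0^\infty T_\delta(F)\,d\delta\le\operatorname{Var}F\cdot\operatorname{osc}F.\tag{13}$$

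The integral is convex, even and 2-homogeneous in $F$, so $\|\cdot\|$ is a seminorm where it is finite. If $F(0)=F(1)=0$, then $\|F\|_\infty\le\|F\|$. By Fatou's lemma, the continuous functions with these boundary values and finite norm form a Banach space. Let $E$ be its subspace of piecewise linear functions, and let $V$ be the closure of $E$. Define

$$K=\{F\in C[0,1]:\ F(0)=0,\ F\text{ nondecreasing on }[0,\tfrac12],\ F(t)=2-2t\text{ on }[\tfrac12,1]\}.$$

By (13), every $F\in K$ is the norm limit of its interpolants in $K\cap E$. So $K$ is a closed bounded convex subset of $V$. It contains a sequence converging pointwise to a discontinuous function. Hence $K$ is not weakly compact and $V$ is not reflexive.

**The friction element.** Let $F$ be piecewise linear with $F(0)=0$. The *stop* $S_\delta F$ and the *play* $P_\delta F=F-S_\delta F$ (see [2]) are defined by $S_\delta F(0)=0$ and, on each linear piece $[t_0,t_1]$, by

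$$S_\delta F(t)=\max\big\{-\delta,\ \min\{\delta,\ S_\delta F(t_0)+F(t)-F(t_0)\}\big\}.$$

They are the force and the slip of a unit spring in series with a friction element of threshold $\delta$. The play increases only when $S_\delta F=\delta$, and decreases only when $S_\delta F=-\delta$. By induction over the pieces, $\delta\mapsto S_\delta F(t)$ is piecewise linear with slopes in $\{-1,0,1\}$, and it vanishes at $\delta=0$.

We recall the classical properties of these operators. Divide the motion of $P_\delta F$ into maximal monotone runs. Between the ends of two successive runs, $F$ changes by $2\delta$ plus the slip. Up to the end of the first run it changes by $\delta$ plus the slip. Therefore

$$\operatorname{Var}P_\delta F\le T_\delta(F),\qquad P_\delta F\text{ has at most }T_\delta(F)/\delta\text{ turning points}.\tag{14}$$

For two inputs $F,G$ put $H=F-G$, $e_\delta=S_\delta F-S_\delta G$ and $p_\delta=P_\delta F-P_\delta G=H-e_\delta$. Almost everywhere,

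$$e_\delta\,p_\delta'=|e_\delta|\big(|(P_\delta F)'|+|(P_\delta G)'|\big).$$

Consequently

$$\int_0^1e_\delta\,dH=\tfrac12e_\delta(1)^2+D_\delta,\qquad D_\delta:=\int_0^1|e_\delta|\big(|dP_\delta F|+|dP_\delta G|\big).\tag{15}$$

The same identity gives $|p_\delta'|+|e_\delta|'\le|H'|$. It also shows that $|p_\delta|$ cannot increase while it exceeds $\|H\|_\infty$. Hence

$$\operatorname{Var}p_\delta\le\operatorname{Var}H,\qquad\|p_\delta\|_\infty\le\|H\|_\infty.$$

As in nonlinear interpolation [21], we apply the first bound to the pair $G+P_\lambda H$, $G$ and the second to the pair $F$, $G+P_\lambda H$. With (14) this gives

$$T_{2\lambda}(P_\delta F-P_\delta G)\le T_\lambda(H)\quad\forall\delta,\lambda>0.\tag{16}$$

**Lemma 4.2.** *For $W\in C[0,1]$ and $Z\in E$ we have $\big|\int_0^1W\,dZ\big|\le4\|W\|\,\|Z\|$.*

**Proof.** By convexity, the supremum defining $T_\delta$ for a piecewise linear function can be taken over intervals with endpoints at the nodes. So interpolation does not increase $\|W\|$, and we may assume that $W$ is piecewise linear. Since $\int dZ=0$, we may also assume $W(0)=0$.

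The function $g(\delta)=\int P_\delta W\,dP_\delta Z$ vanishes for large $\delta$ and tends to $\int W\,dZ$ as $\delta\to0$. We have

$$g(\delta)-g(2\delta)=\int(P_\delta W-P_{2\delta}W)\,dP_\delta Z+\int P_{2\delta}W\,d(P_\delta Z-P_{2\delta}Z).$$

Both differences in parentheses are bounded by $\delta$. Integrating the second term by parts and using (14), we get

$$|g(\delta)-g(2\delta)|\le\delta T_\delta(Z)+2\delta T_{2\delta}(W).$$

Summation over $\delta=2^i$, $i\in\mathbb Z$, gives the bound $2\|Z\|^2+2\|W\|^2$. The claim follows by scaling. □

The next lemma recovers the distance between two inputs from the dissipation $D_\delta$.

**Lemma 4.3.** *Let $F,G\in E$, $H=F-G$ and $\Theta(\delta)=T_\delta(F)+T_\delta(G)$. For $0<\eta\le\tau\le\nu$,*

$$T_{28\tau}(H)\le\frac{8\eta}\tau\,\Theta(\tau)+\Theta(\nu)+\frac8{\eta^2}\int_\tau^{2\nu}D_\delta\,d\delta.\tag{17}$$

**Proof.** Let $\rho_F(\delta,t)\in\{-1,0,1\}$ be the right derivative of $S_\delta F(t)$ in $\delta$. Put $u=\rho_F-\rho_G$, so that $e_\delta(t)=\int_0^\delta u(\gamma,t)\,d\gamma$.

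Suppose that $P_\delta F$ is increasing at time $t$. Then $S_\gamma F(t)=\gamma$ for all $\gamma\le\delta$. So these plays $P_\gamma F$ are increasing too, and $u(\gamma,t)\ge0$ for $\gamma<\delta$. The analogous statements hold for decreasing plays and for $G$. Thus the contribution of a time interval $I$ to $D_\delta$ is

$$D_\delta(I)=\int_0^\delta\int_I|u(\gamma,t)|\big(|dP_\delta F|+|dP_\delta G|\big)\,d\gamma.\tag{18}$$

*Step 1. One interval.* Let $P_\tau F$ and $P_\tau G$ be monotone on $I=[t_0,t_1]$. Say that $P_\tau F$ is nondecreasing; the other case is symmetric. For $\delta\ge\tau$ the play $P_\delta F$ is then nondecreasing on $I$, and

$$\mu(\delta,t):=P_\delta F(t)-P_\delta F(t_0)=\Big(\max_{[t_0,t]}F-\delta-P_\delta F(t_0)\Big)_+.$$

This function is nondecreasing in $t$. It is nonincreasing in $\delta$, with slopes in $\{0,-1,-2\}$. We have $\rho_F(\delta,t)=\rho_F(\delta,t_0)$ as long as $\mu(\delta,t)=0$, and $\rho_F(\delta,t)=1$ afterwards.

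Hence $\rho_F(\delta,\cdot)$ changes its value at most once on $I$. If it does, we say that $F$ *switches* at $\delta$. In this case:

- $\mu(\cdot,t_1)$ is positive at $\delta$ and has slope at most $-1$ there;
- the plays $P_{\delta'}F$ with $\delta'>\delta$ do not move on $I$ before the switch.

Call the switch *short* if $\mu(\delta,t_1)<\eta$. By the first property, the values of $\delta$ with a short switch form a set of measure at most $\eta$. We use the same terms for $G$.

Let $X_I$ be the set of $\delta\in[\tau,\nu]$ at which $F$ or $G$ switches. Take $\delta\in X_I$ at which no short switch occurs. Say that $F$ switches, and that $G$ does not switch later. After the switch of $F$ we have $u(\delta,t)=u(\delta,t_1)$. Also $\mu(\delta',t_1)\ge\eta-2(\delta'-\delta)$ for $\delta'>\delta$. By the second property,

$$\int_\delta^{\delta+\eta/2}\int_I|u(\delta,t)|\,|dP_{\delta'}F|\,d\delta'\ge\frac{\eta^2}4\,|u(\delta,t_1)|.$$

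Integrate over these $\delta$ and use (18). On the remaining part of $X_I$, which has measure at most $2\eta$, use $|u|\le2$. This gives

$$\int_{X_I}|u(\delta,t_1)|\,d\delta\le4\eta+\frac4{\eta^2}\int_\tau^{2\nu}D_{\delta'}(I)\,d\delta'.\tag{19}$$

*Step 2. Summation.* Take $k\ge1$ nonoverlapping intervals. Partition $[0,1]$ by their endpoints and by the turning points of $P_\tau F$ and $P_\tau G$. By (14), the partition has $n\le\Theta(\tau)/\tau+3k$ intervals $I=[t_I,t_I']$, and Step 1 applies to each of them.

For $\delta\in[\tau,\nu]$ we have $u(\delta,0)=0$, and $u(\delta,\cdot)$ is constant on $I$ unless $\delta\in X_I$. Therefore

$$\sum_I|u(\delta,t_I')-u(\delta,t_I)|\le2\sum_{I:\,\delta\in X_I}|u(\delta,t_I')|.$$

By (19), the absolute increments of $e_\nu-e_\tau=\int_\tau^\nu u\,d\delta$ over the partition sum to at most

$$8\eta n+8\eta^{-2}\int_\tau^{2\nu}D_\delta\,d\delta.$$

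Finally, write $H=e_\tau+(e_\nu-e_\tau)+p_\nu$, where $|e_\tau|\le2\tau$ and $\operatorname{Var}p_\nu\le\Theta(\nu)$. The absolute increments of $H$ over the $k$ given intervals then sum to at most $4\tau k+24\eta k$ plus the right side of (17). Since $\eta\le\tau$, this proves (17). □

**Proof of Theorem 4.1.** (a) For $F\in E$ let $Q_\delta F$ be the play run backwards in time, that is, $Q_\delta F(t)=(P_\delta\check F)(1-t)$ with $\check F(t)=F(1-t)$. Define

$$\Omega F=\int_0^\infty(Q_\delta F-P_\delta F)\,\frac{d\delta}\delta,\qquad\langle AF,Z\rangle=\int_0^1\Omega F\,dZ\quad(Z\in E).$$

We have $|Q_\delta F-P_\delta F|\le2\delta$, and both plays vanish for $\delta\ge\|F\|_\infty$. So $\Omega F$ is a continuous function. It is positively homogeneous in $F$.

First we prove (11). Let $F\ne G$ be in $E$, and put $H=F-G$ and $R=\|F\|+\|G\|$. Then $\int_0^\infty\Theta\,d\delta\le R^2$. By (14), (16) and their time reversals, the function

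$$W_\delta=(Q_\delta F-P_\delta F)-(Q_\delta G-P_\delta G)$$

satisfies

$$T_{8\delta}(W_\delta)=0,\qquad T_{4\lambda}(W_\delta)\le2T_\lambda(H),\qquad T_0(W_\delta)\le2\Theta(\delta).$$

Let $\Lambda\ge e$. Use these three bounds for $\delta<\lambda$, for $\lambda\le\delta\le\Lambda\lambda$ and for $\delta>\Lambda\lambda$, respectively. Sublinearity gives

$$T_{(8+4\log\Lambda)\lambda}(\Omega F-\Omega G)\le2\log\Lambda\;T_\lambda(H)+2\int_{\Lambda\lambda}^\infty\Theta(\delta)\,\frac{d\delta}\delta.$$

Integrating in $\lambda$, we obtain

$$\|\Omega F-\Omega G\|^2\le(8+4\log\Lambda)\big(2\|H\|^2\log\Lambda+2R^2/\Lambda\big).$$

Choose $\Lambda=(eR/\|H\|)^2$. By Lemma 4.2, $AF$ extends to an element of $V^*$ (take $G=0$), and (11) holds on $E$. Hence $A$ extends to $V$ by continuity, and (11) persists.

Secondly, we prove (12). Write $Q_\delta F-P_\delta F=S_\delta F-(F-Q_\delta F)$. Applying (15) to $F,G$ and to $\check F,\check G$ gives $\int W_\delta\,dH\ge D_\delta$. So

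$$\langle AF-AG,H\rangle\ge D:=\int_0^\infty D_\delta\,\frac{d\delta}\delta.$$

For $0<\varepsilon\le1$, take $\eta=\varepsilon\tau$ and $\nu=\tau/\varepsilon$ in (17) and integrate in $\tau$. This gives

$$\frac{\|H\|^2}{28}\le9\varepsilon R^2+\frac8{\varepsilon^2}\int_0^\infty D_\delta\int_{\varepsilon\delta/2}^\delta\frac{d\tau}{\tau^2}\,d\delta\le9\varepsilon R^2+\frac{16D}{\varepsilon^3}.$$

The choice $\varepsilon=\|H\|^2/(504R^2)$ yields $D\ge c\|H\|^8/R^6$. By density, (12) holds on $V$.

(b) For $F\in K\cap E$ put $\langle A_0F,Z\rangle=-\int_0^1F^2\,dZ$. This defines an element of $V^*$ by Lemma 4.2 and (13). For $F,G\in K\cap E$ write

$$F^2-G^2=(F+G)S_\lambda H+(F+G)P_\lambda H.$$

The first term is bounded by $2\lambda$. The second has variation at most $6T_\lambda(H)$, because $|F+G|\le2$ and $\operatorname{Var}(F+G)\le4$. Hence $T_{4\lambda}(F^2-G^2)\le6T_\lambda(H)$, and so $\|F^2-G^2\|^2\le24\|H\|^2$. By Lemma 4.2, $A_0$ is Lipschitz continuous, and it extends to $K$.

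Since $H$ vanishes at $0$ and on $[\frac12,1]$, integration by parts gives

$$D_*:=\langle A_0F-A_0G,H\rangle=\frac12\int_0^{1/2}H^2\,d(F+G)\ge\frac16\operatorname{Var}(H^3).$$

We have $|\alpha-\gamma|^3\le4|\alpha^3-\gamma^3|$ for real $\alpha,\gamma$, and $\operatorname{Var}H\le2$. Thus $T_\delta(H)\le\min\{2,\,24D_*/\delta^2\}$. Integration in $\delta$ gives $\|H\|^4\le192D_*$, and this extends to $K$ by density.

(c) For $F\in K\cap E$ and $t\le\frac12$ we have

$$P_\delta F=(F-\delta)_+,\qquad Q_\delta F=\min\{(1-\delta)_+,\,F+\delta\}.$$

So $\Omega F=a(F)$ on $[0,\frac12]$, where

$$a(s)=\int_0^1\big(\min\{1-\delta,\,s+\delta\}-(s-\delta)_+\big)\,\frac{d\delta}\delta.$$

This function is continuous, and $a(1)=0<a(\frac12)$. For all $F,G\in K$ we obtain by approximation

$$\langle AF,G-F\rangle=\int_0^{1/2}a(F)\,dG-\int_0^1a(s)\,ds.$$

The same formula holds for $A_0$ with $a(s)=-s^2$. In both cases $\min a<\int_0^1a$. Every $F\in K$ maps $[0,\frac12]$ continuously onto $[0,1]$. So we can concentrate $dG|_{[0,1/2]}$ near a minimum point of $a(F)$, which makes the right side negative. Hence no $F\in K$ solves (1). □

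Note that in both examples the piecewise linear finite element problems on $K$ are uniquely solvable on every mesh with a node at $\frac12$. Their solutions are bounded, but they have no norm convergent subsequence as $h\to0$, since a limit would solve (1). We do not know the exact threshold modulus between $t\sqrt{\log(1/t)}$ and $t\log(1/t)$, and we have not tried to optimize the exponent 8 in (12).
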